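\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Cost of Bounding the Martingale Integrand in Near Optimal Control of Scalar Linear Forward-backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the reduction method for controlled forward-backward stochastic differential equations, the integrand $z$ is regarded as a control and is first confined to a bounded set. This paper determines how much optimality such a bound can cost. We consider scalar linear systems with bounded measurable coefficients, control dependent diffusion and a compact, possibly nonconvex, control domain. The cost does not involve $z$ and has Lipschitz derivatives in the states. We require that $z$, minus an explicit multiple of the forward state, be bounded by $K$. If the two coefficients of the forward diffusion are $\alpha$-H\"older in time, $0\le\alpha\le1$, then the value increases by $O(K^{-\min\{1+2\alpha,2\}})$. No time regularity of the other data is needed. Examples show that, for every $\alpha$, this order is the best possible for the class. The proof rests on a rearrangement of Brownian increments which slows down a given martingale and leaves the Brownian path unchanged outside a small random set of times.
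\end{abstract}

\section{Introduction}

A solution of a \textit{backward stochastic differential equation} (BSDE) is a pair $(y,z)$, in which $z$ steers $y$ to a prescribed terminal value \cite{PP}. One may therefore view $z$ as a control, as in Kohlmann and Zhou \cite{KZ}. Yong \cite{Y} and Wu \cite{W} used this view to study maximum principles for \textit{forward-backward stochastic differential equations} (FBSDEs) with nonconvex control domains. The system becomes a forward one with a terminal state constraint. The new control $z$ has an unbounded domain, which Wu exhausts by truncated ones.

Without convexity an optimal control may fail to exist, and one works with near optimal controls; see Zhou \cite{Z} for forward systems, and Huang, Li and Wang \cite{HLW} and Khelfallah and Mezerdi \cite{KM} for linear FBSDEs. Zhang, Huang and Li \cite{ZHL} brought the two subjects together. To study necessary conditions for an $\varepsilon$-optimal control of a linear FBSDE, they first let $z$ range over a bounded set, and then over the sets $\{|z|\le|z^\varepsilon(t)|+K\}$ with $K\to\infty$. Their argument keeps $\varepsilon$ fixed during this limit and does not relate the two parameters. This suggests a question: \textit{how large must the domain of $z$ be in order to contain an $\varepsilon$-optimal control?}

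We answer it for the scalar linear system of \cite{ZHL}, with a compact control domain and costs having Lipschitz derivatives in the states. After an explicit multiple of the forward state is subtracted from $z$, a bound of order $\varepsilon^{-1/\mu}$ suffices. Here $\mu=\min\{1+2\alpha,2\}$, and $\alpha$ is the H\"older exponent in time of the forward diffusion coefficients. No smaller order suffices for all such problems. Thus the answer is $\varepsilon^{-1}$ for bounded measurable coefficients, and $\varepsilon^{-1/2}$ as soon as $\alpha\ge\frac12$.

We know of no earlier rate for this truncation. Imkeller and dos Reis \cite{IR} estimate the error caused by truncating $z$ in the generator of a given quadratic BSDE, and Cheridito and Nam \cite{CN} bound $z$ through the Malliavin derivatives of the data. Both use regularity of the data as functions of the noise, which an arbitrary control does not have. Closest in spirit is the persuasion model of Escud\'e and Sinander \cite{ES}. There the speed of a scalar martingale is limited, and the value converges to a concave envelope as the limit is relaxed. Our first example uses the same mechanism.

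Let us describe the method. One can bound $z$ by slowing down the Brownian motion when $z$ is large. But the same Brownian motion drives the forward state, and a lasting delay is harmful when the data are only measurable in time. We therefore take the increments on which $z$ is large slowly, and fill the waiting time with later increments on which $z$ is small. When the delay has been made up, exactly the same increments have been used, so the new Brownian path rejoins the old one. The delays have total length of order $K^{-2}$. The rearrangement is written in terms of the optional increasing paths of Walsh \cite{Wa}, which Mandelbaum \cite{Ma} used for continuous multi-armed bandits. We also use two familiar devices: chattering approximations (see \cite{ENJ}), and switching to an extremal control on the boundary of the feasible set, as in control under stochastic target constraints \cite{BEI}.

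Section \ref{s2} formulates the problem and Section \ref{s3} states the results. The examples of Section \ref{s4} prove sharpness, and Section \ref{s5} concludes. The upper bound is proved in the Appendix.

\section{Notation and preliminaries}\label{s2}

Let $W$ be a one-dimensional Brownian motion on $[0,1]$ with augmented natural filtration $(\F_t)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Bounds on integrands, and convergence in measure, refer to $\mathrm dt\otimes P$. BDG stands for the Burkholder--Davis--Gundy inequalities.

\subsection{Formulation of the Truncated Problem and Basic Assumptions}

Let $\U\subset\mathbb R$ be nonempty and compact, and let $\Uad$ be the set of progressively measurable $\U$-valued processes. For $u\in\Uad$ consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\mathrm dx(t)&=[A(t)x(t)+B(t)u(t)]\dd t+[C(t)x(t)+D(t)u(t)]\dd W(t),\\
\mathrm dy(t)&=-[a(t)x(t)+b(t)y(t)+c(t)u(t)]\dd t+z(t)\dd W(t),\\
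x(0)&=x_0,\qquad y(1)=Mx(1),
\end{aligned}\right.
\end{equation}
with the cost and value
\[
J(u)=\E\Big[\int_0^1l(t,x(t),y(t),u(t))\dd t+\phi(x(1))+\gamma(y(0))\Big],\qquad V=\inf_{u\in\Uad}J(u).
\]
Fix $L_0\ge1$ and $\alpha\in[0,1]$. We assume the following.
\begin{enumerate}
\item[\textbf{(H1)}] $A,B,C,D,a,b,c$ are deterministic Borel functions. They, the constants $M,x_0$ and the set $\U$ are bounded by $L_0$. The function $l$ is Borel, and continuous in $(x,y,u)$ for each $t$. The functions $l(t,\cdot,\cdot,u)$, $\phi$ and $\gamma$ have $L_0$-Lipschitz derivatives, and their values and derivatives at the origin are bounded by $L_0$.
\item[\textbf{(H2)}] $|C(t)-C(s)|+|D(t)-D(s)|\le4L_0|t-s|^\alpha$ for $s\neq t$.
\end{enumerate}
For $\alpha=0$, (H2) follows from (H1). Throughout, $L$ is a constant that depends only on $L_0$ and may change from line to line.

Let $\Gamma$ solve $\Gamma'+(A+b)\Gamma+a=0$, $\Gamma(1)=M$, and put
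\begin{equation}\label{change}
\varrho(t)=e^{\int_0^tb},\quad \kappa=\varrho\,(c+\Gamma B),\quad \eta=\varrho\,(y-\Gamma x),\quad \zeta=\varrho\,(z-\Gamma Cx-\Gamma Du).
\end{equation}
It\^o's formula gives $\mathrm d\eta=-\kappa u\dd t+\zeta\dd W$ and $\eta(1)=0$. Hence
\begin{equation}\label{eta}
\eta(t)=\E\Big[\int_t^1\kappa u\dd s\,\Big|\,\F_t\Big],\qquad \int_0^1\kappa u\dd t=\eta(0)+\int_0^1\zeta\dd W.
\end{equation}
We write $\zeta^u$ when the control has to be shown. The process $\eta$ and each moment of $\sup_t|x(t)|$ are bounded uniformly in $u$. Standard estimates for linear equations and dominated convergence show that
\begin{equation}\label{cont}
u_n-v_n\to0\text{ in measure}\quad\Longrightarrow\quad J(u_n)-J(v_n)\to0.
\end{equation}

\begin{definition}
A control $u\in\Uad$ is \textit{$\varepsilon$-optimal} if $J(u)\le V+\varepsilon$.
\end{definition}

\noindent\textbf{Problem $(C_K)$.} Minimize $J$ over
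\[
\mathcal U_K=\{u\in\Uad:\ |z-\Gamma Cx|\le K\}.
\]
Its value is denoted by $V_K$. The terminal condition in (\ref{sys}) must still hold exactly, and the filtration is still that of $W$.

\section{Main Result}\label{s3}

Put $\mu=\min\{1+2\alpha,\,2\}$.

\begin{theorem}\label{t1}
Suppose (H1) and (H2) hold. There are constants $K_0$ and $L$, depending only on $L_0$, such that for every $K\ge K_0$ and every $u\in\Uad$ there is $u_K\in\mathcal U_K$ with
\[
|J(u_K)-J(u)|\le LK^{-\mu}.
\]
In particular,
\[
0\le V_K-V\le LK^{-\mu},
\]
and for all small $\varepsilon>0$ some $\varepsilon$-optimal control satisfies $|z-\Gamma Cx|\le(2L/\varepsilon)^{1/\mu}$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\alpha\in[0,1]$, and let $\omega$ be a positive function with $\omega(K)\to0$ as $K\to\infty$. There is a problem satisfying (H1) and (H2), with $\U=[-1,1]$ and $\Gamma\equiv0$, for which
\[
\limsup_{K\to\infty}\frac{V_K-V}{\omega(K)K^{-\mu}}=\infty.
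\]
For $\alpha\ge\frac12$ one may take a system with constant coefficients for which $V_K-V\ge\frac1{60}K^{-2}$ for all $K\ge1$.
\end{theorem}

Theorem \ref{t1} is proved in the Appendix, and Theorem \ref{t2} in Section \ref{s4}.

\begin{remark}
If $\Gamma C\equiv0$, the constraint is simply $|z|\le K$. In general the subtraction is needed. If $C=M=x_0=1$ and the other coefficients vanish, then $z=x$ is a geometric Brownian motion for every control, so no control has bounded $z$. The other variable truncated in \cite{ZHL} is $y(0)$, which is bounded automatically by (\ref{eta}).
\end{remark}

\begin{remark}
Theorem \ref{t1} applies to every control, whether near optimal or not. Only the time regularity of $C$ and $D$ enters. For instance, the order is $K^{-2}$ when $C,D$ are constant and all the other data are merely measurable in time. No nondegeneracy of $\kappa$ or of the diffusion is assumed.
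\end{remark}

\section{Examples}\label{s4}

In both examples $\U=[-1,1]$, $c=1$ and $A=B=D=a=b=M=0$. Thus $\Gamma\equiv0$, $z=\zeta$ and $y(t)=\E[\int_t^1u\dd s\,|\,\F_t]$.

\begin{example}[\textbf{The case $\alpha\ge\frac12$}]
Let $C=x_0=0$ and
\[
J(u)=y(0)^2+\E\int_0^1\big[(1-t)^2-y(t)^2\big]\dd t.
\]
The integrand is nonnegative because $|y(t)|\le1-t$. The control $\sgn(W(\delta))\one_{\{t>\delta\}}$ has $y(0)=0$ and $|y(t)|=1-t$ for $t\ge\delta$, so its cost is at most $\delta$. Hence $V=0$. The value is not attained, since $y$ is continuous.

Let $u\in\mathcal U_K$ with $K\ge1$. If $y(0)^2\ge\frac1{12}$, then $J(u)\ge\frac1{12}$. Otherwise, for $t\le1/(24K^2)$,
\[
\E y(t)^2\le3\big(y(0)^2+t^2+K^2t\big)\le\tfrac12,\qquad(1-t)^2\ge\tfrac9{10}.
\]
In both cases $J(u)\ge1/(60K^2)$. This proves Theorem \ref{t2} for $\alpha\ge\frac12$. It also shows that, for $\varepsilon<\frac1{60}$, every $\varepsilon$-optimal control has $\operatorname{ess\,sup}|z|\ge(60\varepsilon)^{-1/2}$.
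\end{example}

\begin{example}[\textbf{The case $0\le\alpha<\frac12$}]
Put $c_0=\frac12P(|W(1)|>2)$ and $t_j=2^{-j}$, $j\ge1$. Choose $\delta_j>0$ successively, so small that
\[
\delta_j\le\frac{c_0t_j}8,\qquad\delta_{j+1}\le\frac{\delta_j}2,\qquad K_j:=\frac{c_0t_j}{4\sqrt{\delta_j}}\ge j,\qquad\omega(K_j)\le t_j^5.
\]
Let $I_j=(t_j,t_j+\delta_j)$. Define $C(t)=\operatorname{dist}(t,\partial I_j)^\alpha$ on $I_j$, and $C=0$ outside these intervals. Then (H2) holds. The numbers $\nu_j^2=\int_{I_j}C^2\dd t$ are a fixed multiple of $\delta_j^{1+2\alpha}$, and $\sum_{i>j}\nu_i^2\le\nu_j^2\le1$. Let $x_0=1$, write $X=x-1$, and take
\[
J(u)=-\E\int_0^1X(t)u(t)\dd t.
\]
The cost is linear in $u$, and $\sgn X$ is optimal.

Fix $j$, and put $G=\int_{I_j}C\dd W$ and $\xi=\sgn G$. For $t\ge t_j+\delta_j$ we have $\log x(t)=G+G'$, where $G'$ is Gaussian and independent of $G$. By the symmetry of $G$,
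\[
\E[\xi\sgn X(t)]=P(|G|>|G'|)\ge0.
\]
If also $t\le2t_j$, then $G'$ has variance at most $\nu_j^2$ and mean at most $\nu_j^2$ in absolute value. So $P(|G'|\le2\nu_j)\ge\frac12$, and the probability above is at least $c_0$.

Let $\rho=c_0t_j\nu_j/8$. For $t\ge t_j+\delta_j$ the density of $\log x(t)$ is at most $1/(\sqrt{2\pi}\nu_j)$, whence $P(|X(t)|\le\rho)\le\rho/\nu_j$. For $u\in\mathcal U_{K_j}$, (\ref{eta}) and the independence of $\xi$ from $\F_{t_j}$ give
\[
\E\Big[\xi\int_{t_j}^1u\dd t\Big]=\E\Big[\xi\int_{I_j}z\dd W\Big]\le K_j\sqrt{\delta_j}.
\]
Now $|X|-Xu\ge|X|-|X-\rho\xi|-\rho\xi u$. On $I_j$ we use $|X|-|X-\rho\xi|\ge-\rho$, and after $I_j$ we use
\[
|X|-|X-\rho\xi|\ge\rho\xi\sgn X-2\rho\one_{\{|X|\le\rho\}}.
\]
It follows that
\[
J(u)-V\ge\E\int_{t_j}^1(|X|-Xu)\dd t\ge\rho\Big[c_0t_j-2\delta_j-\frac{2\rho}{\nu_j}-K_j\sqrt{\delta_j}\Big]\ge\frac{c_0^2t_j^2\nu_j}{32}.
\]
Since $\nu_j$ is a fixed multiple of $(t_j/K_j)^{1+2\alpha}$, we get $V_{K_j}-V\ge c_1t_j^4K_j^{-\mu}$ with $c_1>0$ independent of $j$. As $\omega(K_j)\le t_j^5$, the proof of Theorem \ref{t2} is complete.
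\end{example}

\section{Concluding Remarks}\label{s5}

For the scalar linear system (\ref{sys}) under (H1) and (H2), the worst-case cost of bounding $z-\Gamma Cx$ by $K$ has order $K^{-2}+K^{-1-2\alpha}$. The two terms have different causes. A random decision of size one needs time $K^{-2}$ to be reflected in $y$, which gives the first. Over that time the variation of $C$ and $D$ moves the forward state by $K^{-1}(K^{-2})^\alpha$, which gives the second. Our treatment of the controlled diffusion uses a control value of largest variance, and thus uses that $x$ is scalar. Vector states and costs depending on $z$ are not covered.

\appendix
\section*{Appendix}
\section{The Proof of Theorem \ref{t1}}

We need four lemmas. The first two allow us to work with a small terminal error and in a larger filtration. The third is the rearrangement, and the fourth estimates its effect on the cost. For $u\in\Uad$ set
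\[
d_K(u)=\Big(\E\int_0^1\big((|\zeta^u|-K)^+\big)^2\dd t\Big)^{1/2}.
\]

\begin{lemma}\label{l1}
If $u_n\in\Uad$ and $d_K(u_n)\to0$, then there are $v_n\in\Uad$ with $|\zeta^{v_n}|\le K$ and $J(v_n)-J(u_n)\to0$.
\end{lemma}

\begin{proof}
Fix $u=u_n$. Let $\tilde\zeta$ be the projection of $\zeta^u$ onto $[-K,K]$, and put
\[
\tilde\eta(t)=\eta(0)-\int_0^t\kappa u\dd s+\int_0^t\tilde\zeta\dd W.
\]
Then $\|\tilde\eta(1)\|_2=d_K(u)$. Let $R_+(t)=\int_t^1\max_{v\in\U}\kappa(s)v\dd s$, and define $R_-$ with the minimum. Let $\tau$ be the first time at which $\tilde\eta$ equals $R_+$ or $R_-$. Since $R_-(0)\le\eta(0)\le R_+(0)$ and $R_\pm(1)=0$, we have $\tau\le1$. Put $\iota=1$ if $\tilde\eta(\tau)=R_+(\tau)$, and $\iota=-1$ otherwise.

Define $v(t)=u(t)$ if $t\le\tau$ or $\kappa(t)=0$. At the other times let $v(t)$ maximize $\iota\kappa(t)v$ over $\U$. Then
\[
\int_0^1\kappa v\dd t=\int_0^\tau\kappa u\dd t+\tilde\eta(\tau)=\eta(0)+\int_0^\tau\tilde\zeta\dd W,
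\]
so $|\zeta^v|\le K$. Since $\iota$ is $\F_\tau$-measurable,
\[
\E\int_0^1|\kappa||v-u|\dd t=\E\Big[\iota\Big(\tilde\eta(\tau)-\int_\tau^1\kappa u\dd t\Big)\Big]=\E[\iota\tilde\eta(1)]\le d_K(u).
\]
Thus $v_n-u_n\to0$ in measure, and (\ref{cont}) applies.
\end{proof}

A \textit{weak control} consists of a probability space with a complete filtration $(\G_t)$, where $\G_0$ is trivial, a $(\G_t)$-Brownian motion $\hat W$, and a progressively measurable $\U$-valued process $\hat u$. Its state $\hat x$ solves the forward equation of (\ref{sys}) with $(\hat W,\hat u)$, and
\[
\hat\eta(t)=\E\Big[\int_t^1\kappa\hat u\dd s\,\Big|\,\G_t\Big],\qquad\hat y=\Gamma\hat x+\hat\eta/\varrho.
\]
Its cost $\hat J(\hat u)$ is given by the same formula as $J$. Right continuity of $(\G_t)$ will not be needed. All our integrators are continuous with absolutely continuous brackets, and conditional expectation processes are needed only at $t=0$ and for almost every $t$.

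\begin{lemma}\label{l2}
Let $\hat u$ be a weak control and $N$ a continuous $(\G_t)$-martingale such that
\[
\mathrm d\langle N\rangle\le K^2\dd t,\qquad\Big\|N(1)-\int_0^1\kappa\hat u\dd t\Big\|_2<e\le1.
\]
Then there is $u\in\Uad$ with $|J(u)-\hat J(\hat u)|\le Le$ and $d_{2K}(u)\le e$.
\end{lemma}

\begin{proof}
Put $\eta^N(t)=N(t)-\int_0^t\kappa\hat u\dd s$, and let $J^N$ be the cost computed with $\eta^N$ in place of $\hat\eta$. Since $\eta^N(t)-\hat\eta(t)=\E[\eta^N(1)|\G_t]$, we have $|J^N-\hat J(\hat u)|\le Le$. The same observation applies to a pair $(u,N)$ in the filtration of $W$. If the integrand of such an $N$ is bounded by $2K$, then It\^o's isometry also gives $d_{2K}(u)\le\|\eta^N(1)\|_2$. It therefore suffices to approximate the two numbers $J^N$ and $\|\eta^N(1)\|_2$ by those of such pairs.

On an extension of the space, write $N=N(0)+\int\zeta_1\dd\hat W+\int\zeta_2\dd W'$, where $(\hat W,W')$ is a two-dimensional Brownian motion and $|\zeta_i|\le K$. Both numbers are continuous in $\theta=(\hat u,\zeta_1,\zeta_2)$ for convergence in measure. So we may assume that $\theta$ takes finitely many values in $\U\times[-K,K]^2$, and that on each interval $(t_i,t_{i+1}]$ of a dyadic grid it equals a variable $\theta_i$ known at time $t_i$. The two numbers are then determined by the law of $(\theta,\hat W,W')$.

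The variable $\theta_0$ is constant. For $i\ge1$, sample $\theta_i$ from its conditional law given $\theta_0,\dots,\theta_{i-1}$ and $(\hat W,W')|_{[0,t_i]}$, using as randomization the increment over $[t_{i-1},t_i]$ of a third independent Brownian motion $W''$. Future Brownian increments are independent of the past, so this reproduces the joint law. After one more approximation, each $\theta_i$ is a function of finitely many values of $(\hat W,W',W'')$ at dyadic times in $[0,t_i]$.

Let $r_n(t)=(-1)^{\lfloor2^nt\rfloor}$. Apply the same functions to
\[
\Big(W,\ \int_0^\cdot r_n\dd W,\ \int_0^\cdot r_{n+1}\dd W\Big)
\]
to obtain $(u_n,\zeta_{1,n},\zeta_{2,n})$, and set $N_n=N(0)+\int(\zeta_{1,n}+r_n\zeta_{2,n})\dd W$. For $m<n$ the functions $1,r_n,r_{n+1}$ are orthogonal on every dyadic interval of length $2^{-m}$. So the values of this triple on the grid of mesh $2^{-m}$ have exactly the law of those of $(\hat W,W',W'')$.

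As $m\to\infty$, the path of $N_n$ and the forward state of $u_n$ are approximated in $L^2(\Omega;C[0,1])$, uniformly in $n$, by functions of these grid values which do not depend on $n$. For $N_n$ this holds because each component of the triple is a Brownian motion. For the state it holds because $u_n$ selects one of finitely many deterministic controls, and the state of each is a fixed functional of $W$. The same approximations are valid for $(N,\hat x)$. Hence both numbers converge as $n\to\infty$.
\end{proof}

Before the next lemma we recall some elementary facts on optional increasing paths \cite{Wa,Ma}. Let $\beta^1,\beta^2$ be independent two-dimensional Brownian motions on their canonical space. A Borel random point $\tau\in[0,1]^2$ is a \textit{stopping point} if it is unchanged when each path $\beta^i$ is modified after time $\tau_i$. The Borel events unaffected by such modifications form a $\sigma$-field, whose augmentation we denote by $\HH_\tau$. A \textit{strategy} is a family of stopping points $T(t)$, $0\le t\le1$, with nondecreasing components and $T_1(t)+T_2(t)=t$. Points are ordered componentwise.
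\begin{enumerate}
\item[(S1)] If $E\in\HH_\tau$, then $E\cap\{\tau\le\tau'\}\in\HH_{\tau'}$. So $\{\tau=\tau'\}$ belongs to $\HH_\tau$ and $\HH_{\tau'}$, and the two $\sigma$-fields coincide on it. This follows from the definition.
\item[(S2)] If $Z(s)=\E[Z(1,1)|\HH_s]$ is continuous on $[0,1]^2$ with integrable supremum, then $Z(\tau)=\E[Z(1,1)|\HH_\tau]$. This follows by rounding $\tau$ up to a grid. Apply it to the coordinates of $\beta^1,\beta^2$ and their compensated products. It shows that $Y^i=\beta^i\circ T_i$ is an $(\HH_{T(t)})$-martingale with bracket $T_i$ times the identity, and that $\langle Y^1,Y^2\rangle=0$. In particular $Y^1+Y^2$ is a Brownian motion.
\item[(S3)] $T_2(t)$ is a stopping time of $(\HH_{(1,r)})_r$, for which $\beta^2$ is a Brownian motion. Hence $Y^2$ is also a martingale for the larger filtration $(\HH_{(1,T_2(t))})$. The symmetric statement holds for $Y^1$.
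\end{enumerate}

\begin{lemma}[\textbf{Rearrangement}]\label{l3}
Let $X$ be a two-dimensional Brownian motion with augmented filtration $(\F^X_t)$. Let $w$ be progressively measurable for this filtration, with $|w|\le L_1$, and write
\[
F:=\int_0^1w\dd t=\E F+\int_0^1\zeta\cdot\mathrm dX.
\]
Let $K\ge\max\{1,2L_1\}$ and $0<\epsilon\le1$. Then $X$ can be realized on a space carrying a filtration $(\G_t)$ with $\G_0$ trivial, a two-dimensional $(\G_t)$-Brownian motion $\hat X$, a continuous $(\G_t)$-martingale $N$, and a random set $\Lambda\subset(0,1]$ of Lebesgue measure $\lambda$, with the following properties.
\begin{enumerate}
\item[(a)] $\Lambda$ is a finite union of intervals, open in $[0,1]$, whose left endpoints lie in a deterministic finite set. For each $t$, the event $\{t\notin\Lambda\}$ belongs to $\F^X_t$ and to $\G_t$. On this event the two $\sigma$-fields coincide and $\hat X(t)=X(t)$.
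\item[(b)] $\mathrm d\langle N\rangle\le(8K)^2\dd t$ and $\|\bar F-N(1)\|_2\le3\epsilon$, where $\bar F=\int_0^1\E[w(t)|\G_t]\dd t$.
\item[(c)] With $\mathcal E=\E\int_0^1|\zeta|^2\one_{\{|\zeta|>K\}}\dd t$, and with $L$ depending only on $L_1$,
\[
\|\lambda\|_8\le LK^{-2},\qquad\E\lambda\le LK^{-2}(\mathcal E+\epsilon^2).
\]
\end{enumerate}
\end{lemma}

Property (a) has a consequence which we use repeatedly. If $\one_{\Lambda^c}h$ is adapted to one of the two filtrations, then it is adapted to both, and
\begin{equation}\label{off}
\int\one_{\Lambda^c}h\cdot\mathrm dX=\int\one_{\Lambda^c}h\cdot\mathrm d\hat X.
\end{equation}
Indeed, both sides are integrals against the same process $\int\one_{\Lambda^c}\dd X=\int\one_{\Lambda^c}\dd\hat X$.

\begin{proof}
\textit{(i) Splitting the noise.} Since $F$ is bounded, BDG gives $\|\int|\zeta|^2\dd t\|_8\le L$. Choose a bounded process $\zeta^0$ with $\|\int|\zeta-\zeta^0|^2\dd t\|_8\le\epsilon^2$ which, on each cell $(k/n,(k+1)/n]$ of some grid, is constant and a Borel function of $X|_{[0,k/n]}$. Call a cell \textit{fast} if $|\zeta^0|>2K$ on it, and \textit{slow} otherwise.

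We build $X$ from $\beta^1,\beta^2$ cell by cell. On a fast cell we use the next unused piece of $\beta^1$, and on a slow cell the next unused piece of $\beta^2$. Let $S_1(t)$ and $S_2(t)$ be the times spent in fast and slow cells up to $t$. Then $S$ is a strategy, and $X=\beta^1\circ S_1+\beta^2\circ S_2$ is a Brownian motion. The used pieces can be read off from $X$, so $\F^X_t=\HH_{S(t)}$.

We have $4K^2S_1(1)\le\int|\zeta^0|^2\one_{\{|\zeta^0|>2K\}}\dd t$. At each time in a fast cell, either $|\zeta|>K$ or $|\zeta^0|\le2|\zeta-\zeta^0|$. Therefore
\begin{equation}\label{fast}
\|S_1(1)\|_8\le LK^{-2},\qquad\E S_1(1)\le K^{-2}(\mathcal E+\epsilon^2).
\end{equation}

\textit{(ii) A continuous approximation of the integrands.} Consider the exponentials
\[
Z(s)=\exp\sum_{i=1}^2\Big(\int_0^{s_i}h_i\cdot\mathrm d\beta^i-\frac12\int_0^{s_i}|h_i|^2\dd r\Big),
\]
with deterministic $C^1$ functions $h_i$. They are defined path by path, and their values at $(1,1)$ span a dense subspace of $L^{16}$. Choose a finite sum $w^0(t)=\sum_jc_j(t)Z_j(1,1)$, with continuous deterministic $c_j$, such that $\E\int|w-w^0|^{16}\dd t\le\epsilon^{16}$.

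Let $T$ be any strategy and $\G_t=\HH_{T(t)}$. By (S2) and integration by parts,
\begin{equation}\label{F0}
F^0:=\int_0^1\E[w^0(t)|\G_t]\dd t=\E F^0+\int_0^1p_1\cdot\mathrm dY^1+\int_0^1p_2\cdot\mathrm dY^2,
\end{equation}
where $p_i(t)=P_i(T(t))$ and, for $s_1+s_2\le1$,
\[
P_i(s)=\sum_j\Big(\int_{s_1+s_2}^1c_j\dd t\Big)Z_j(s)\,h_{ij}(s_i).
\]
The fields $P_i$ are continuous, adapted to $(\HH_s)$, and do not depend on $T$. Also $\|F^0-\bar F\|_{16}\le\epsilon$.

\textit{(iii) The new strategy.} Put $H=5K$. While $T=S$ and the current cell is slow, let $T$ follow $S$. If $T=S$ at the start of a fast cell, a \textit{delay} begins. During a delay let
\[
T_1'(t)=r(t):=\frac{H^2}{|p_1(\tau)|^2+2H^2}\le\frac12,\qquad T_2'(t)=1-r(t),
\]
where $\tau$ is the last update time. An update is made at the start of the delay, and then whenever $|p_1(t)-p_1(\tau)|$ reaches $H$. The delay lasts until $T=S$ again, or until time $1$.

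There are finitely many updates, because $P_1$ is uniformly continuous. Every decision made at a position $s$ uses only the paths up to $s$. By (S1), this includes deciding whether $S$ passes through $s$ and, if so, the type of the current cell. Hence $T$ is a strategy. By construction,
\begin{equation}\label{order}
T_1\le S_1,\qquad T_2\ge S_2.
\end{equation}
Let $\Lambda=\{t:T_1(t)<S_1(t)\}$ and $\hat X=Y^1+Y^2$. The difference $S_1-T_1$ increases strictly on fast cells. Thus $\Lambda$ contains all of them, each component of $\Lambda$ starts at a grid point, and $T_1'=0$ a.e.\ off $\Lambda$. Now (a) follows from (S1). Since $|p_1(t)-p_1(\tau)|\le H$, we have on $\Lambda$
\begin{equation}\label{rate}
r|p_1|^2\le2H^2,\qquad H^2\le r\,(2|p_1|^2+4H^2).
\end{equation}

\textit{(iv) Proof of (b).} The point is that reading $\beta^2$ ahead of time does not enlarge its integrand. Let $I=\int h\cdot\mathrm dY^2$, where $h$ is $(\G_t)$-progressive and $\E\int|h|^2\dd T_2<\infty$. By (\ref{order}), $w(t)$ is $\HH_{(1,T_2(t))}$-measurable. Hence (S3) gives
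\begin{equation}\label{FI}
\E[\bar FI(1)]=\int_0^1\E[w(t)I(t)]\dd t=\int_0^1\E[w(t)I(1)]\dd t=\E[FI(1)].
\end{equation}
Write $\int_0^1\zeta^0\cdot\mathrm dX=F_1+F_2$ with $F_i=\int_0^1f_i\cdot\mathrm d\beta^i$. Here $f_i(q)$ is the value of $\zeta^0$ at the first time when $S_i=q$, and is zero if there is no such time. The step processes $f_1$ and $f_2$ are predictable for $(\HH_{(q,1)})_q$ and $(\HH_{(1,q)})_q$ respectively, and $|f_2|\le2K$. By (S3),
\begin{align*}
\E[F_2I(1)]&=\E\int_0^1f_2(T_2)\cdot h\dd T_2\le2K\,\E\int_0^1|h|\dd T_2,\\
\E[F_1I(1)]&=\E\Big[I(1)\int_0^1f_1(T_1)\cdot\mathrm dY^1\Big].
\end{align*}
The process $f_1(T_1)$ is $(\G_t)$-adapted. Indeed, by (\ref{order}), the first time $t'$ at which $S_1=T_1(t)$ satisfies $t'\le t$ and $S(t')\le T(t)$, and $\zeta^0(t')$ is determined by the paths up to $S(t')$. Since $\langle Y^1,Y^2\rangle=0$, we get $\E[F_1I(1)]=0$.

Combining these facts with (\ref{F0}) and (\ref{FI}) yields
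\[
\E\int_0^1p_2\cdot h\dd T_2\le2K\,\E\int_0^1|h|\dd T_2+2\epsilon\|I(1)\|_2.
\]
Let $\tilde p_2$ be the projection of $p_2$ onto the ball of radius $2K$, and take $h=p_2-\tilde p_2$. Then $p_2\cdot h=|h|^2+2K|h|$, so $\|I(1)\|_2\le2\epsilon$. Define
\[
N=\E F^0+\int p_1\cdot\mathrm dY^1+\int\tilde p_2\cdot\mathrm dY^2.
\]
Then $\|\bar F-N(1)\|_2\le3\epsilon$. By (\ref{rate}), $\mathrm d\langle N\rangle\le(2H^2+4K^2)\dd t\le(8K)^2\dd t$.

\textit{(v) Proof of (c).} Put $Q=\int_0^1|p_1|^2\dd T_1$. Integrating the second inequality of (\ref{rate}) over $\Lambda$ gives
\begin{equation}\label{length}
\lambda\le4S_1(1)+2H^{-2}Q.
\end{equation}
Since $\|F^0\|_{16}\le L_1+1$, BDG gives $\|Q\|_8\le L$. With (\ref{fast}), this proves the first bound.

By (\ref{off}), $\int\one_{\Lambda^c}\zeta\cdot\mathrm dX=\int\one_{\Lambda^c}\zeta\cdot\mathrm dY^2$, which is orthogonal to $\int p_1\cdot\mathrm dY^1$. Hence
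\[
\E Q=\E\Big[\Big(F^0-F+\int_0^1\one_\Lambda\zeta\cdot\mathrm dX\Big)\int_0^1p_1\cdot\mathrm dY^1\Big].
\]
By (a), $\E[w(t)|\G_t]=w(t)$ off $\Lambda$, so $|\bar F-F|\le2L_1\lambda\le K\lambda$. The Cauchy--Schwarz inequality and $\lambda\le1$ now give
\[
\E Q\le3\Big(\epsilon^2+K^2\E\lambda+\E\int_\Lambda|\zeta|^2\dd t\Big)\le3\epsilon^2+6K^2\E\lambda+3\mathcal E.
\]
Insert this in (\ref{length}). The coefficient of $\E\lambda$ on the right is $12K^2/H^2<\frac12$, so that term can be absorbed. The second bound follows from (\ref{fast}).
\end{proof}

We now apply Lemma \ref{l3} to a control $u\in\Uad$ with state $x$. Put
\[
\sigma(t)=C(t)x(t)+D(t)u(t),\qquad\bar\sigma(t)=\max_{v\in\U}|C(t)x(t)+D(t)v|.
\]
Since $|\sigma|\le\bar\sigma$, there is an $(\F_t)$-predictable step process $\vartheta$ on a deterministic grid with
\begin{equation}\label{angle}
\Big(\E\int_0^1|\sigma-\bar\sigma\cos\vartheta|^4\dd t\Big)^{1/4}\le K^{-2}.
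\end{equation}
Take a Brownian motion $W^*$ independent of $W$, and define
\[
\mathrm dX_1=\cos\vartheta\dd W+\sin\vartheta\dd W^*,\qquad\mathrm dX_2=\sin\vartheta\dd W-\cos\vartheta\dd W^*.
\]
Induction over the grid shows that the Brownian motion $X$ generates the same filtration as $(W,W^*)$. We apply Lemma \ref{l3} with $w=\kappa u$. The integrand appearing there has norm $|\zeta^u|$.

Let $g(t)=\max([0,t]\setminus\Lambda)$ and $s(t)=\bar\sigma(g(t))$. By (a), $g$ and $x\circ g$ are adapted to both filtrations. As Borel functions of these two processes, choose $v(t)\in\{\min\U,\max\U\}$ and $\iota(t)\in\{-1,1\}$ with
\[
\iota\,\big[C(g)x(g)+D(g)v\big]=s.
\]
By L\'evy's theorem,
\[
\hat W=\int\one_{\Lambda^c}(\cos\vartheta\dd\hat X_1+\sin\vartheta\dd\hat X_2)+\int\one_\Lambda\iota\dd\hat X_1
\]
is a $(\G_t)$-Brownian motion. By (\ref{off}), $\int\one_{\Lambda^c}\dd\hat W=\int\one_{\Lambda^c}\dd W$. Call a weak control $\hat u$ for $((\G_t),\hat W)$ \textit{compatible} if $\hat u=u$ off $\Lambda$.

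\begin{lemma}\label{l4}
(i) Every compatible control satisfies $|\hat J(\hat u)-J(u)|\le L(\E\lambda)^{1/3}$.

\noindent(ii) The compatible control that equals $v$ on $\Lambda$ satisfies $|\hat J(\hat u)-J(u)|\le LK^{-\mu}$.
\end{lemma}

\begin{proof}
Integrals against $\hat X,\hat W,\hat x$ are taken in $(\G_t)$, and the others in $(\F^X_t)$.

(i) Let $\Psi$ solve $\mathrm d\Psi=\one_{\Lambda^c}\Psi(A\dd t+C\dd W)$, $\Psi(0)=1$. It is adapted to both filtrations and constant on each component of $\Lambda$. Each moment of the suprema of $\Psi$, $\Psi^{-1}$, $|x|$ and $|\hat x|$ is bounded in terms of $L_0$. It\^o's formula gives
\[
\mathrm d(x/\Psi)=\one_{\Lambda^c}\Psi^{-1}\big[(B-CD)u\dd t+Du\dd W\big]+\one_\Lambda\Psi^{-1}\dd x.
\]
The formula for $\hat x/\Psi$ has the same first term. Therefore
\begin{equation}\label{diff}
\hat x(t)-x(t)=\Psi(t)\Big[\int_0^t\one_\Lambda\Psi^{-1}\dd\hat x-\int_0^t\one_\Lambda\Psi^{-1}\dd x\Big].
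\end{equation}
Let $\Delta=\sup_t\big(|\hat x(t)-x(t)|+|x(t)-x(g(t))|\big)$. Note that $x(t)-x(g(t))$ is an increment of $\int\one_\Lambda\dd x$. Applying BDG to each integral in its own filtration, and then H\"older's inequality, we obtain
\begin{equation}\label{Delta}
\|\Delta\|_8\le L\|\lambda^{1/2}\|_{16}\le LK^{-1},\qquad\|\Delta\|_2\le L\|\lambda^{1/2}\|_3\le L(\E\lambda)^{1/3}.
\end{equation}
Formula (\ref{eta}) remains true with $\F^X_t$ in place of $\F_t$. By (a), on $\{t\notin\Lambda\}$ we thus have $\hat\eta(t)-\eta(t)=\E[\int_t^1\kappa(\hat u-u)\dd r\,|\,\G_t]$. Hence
\begin{equation}\label{etadiff}
\big\|\one_{\{t\notin\Lambda\}}(\hat\eta(t)-\eta(t))\big\|_2\le L\|\lambda\|_2.
\end{equation}
Since $0\notin\Lambda$, the terms with $\gamma$ differ by at most $L\|\lambda\|_2$. The expected running costs over $\Lambda$ are also bounded by $L\|\lambda\|_2$. Off $\Lambda$ the controls agree. So (H1) gives $|\hat J(\hat u)-J(u)|\le L(\|\Delta\|_2+\|\lambda\|_2)$, and (i) follows.

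(ii) Put $\hat\sigma=C\hat x+D\hat u$. On $\Lambda$,
\[
\hat\sigma\dd\hat W=\iota\hat\sigma\dd\hat X_1,\qquad\sigma\dd W=\bar\sigma\dd X_1-\bar\sigma\sin\vartheta\dd W^*+(\sigma-\bar\sigma\cos\vartheta)\dd W.
\]
Since $t-g(t)\le\lambda$, (H2) gives on $\Lambda$
\begin{equation}\label{osc}
|\iota\hat\sigma-s|+|\bar\sigma-s|\le L\big[(1+\sup|x|)\lambda^\alpha+\Delta\big].
\end{equation}
If $h$ is adapted to both filtrations and constant on each component of $\Lambda$, then
\begin{equation}\label{cancel}
\int_0^t\one_\Lambda h\dd\hat X_1-\int_0^t\one_\Lambda h\dd X_1=h(t)\big(\hat X_1(t)-X_1(t)\big),
\end{equation}
because $\hat X=X$ at both ends of every completed delay. Use this with $h=s/\Psi$ in (\ref{diff}). With $\chi=\int\one_\Lambda\Psi^{-1}\bar\sigma\sin\vartheta\dd W^*$, we find $\hat x-x=\Psi\chi+s(\hat X_1-X_1)+\Psi R_0$, where
\begin{align*}
R_0=\int\one_\Lambda\Psi^{-1}\Big\{&[A(\hat x-x)+B(\hat u-u)]\dd t+(\iota\hat\sigma-s)\dd\hat X_1\\
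&-(\bar\sigma-s)\dd X_1-(\sigma-\bar\sigma\cos\vartheta)\dd W\Big\}.
\end{align*}
By BDG, H\"older's inequality, (\ref{angle}), (\ref{Delta}) and (\ref{osc}),
\[
\|R_0(t)\|_3\le L\big(\|\lambda\|_8+\|\lambda^{1/2}(\lambda^\alpha+\Delta)\|_4+K^{-2}\big)\le LK^{-\mu}.
\]
Let $\Psi_0$ solve $\mathrm d\Psi_0=\Psi_0(A\dd t+C\dd W)$, $\Psi_0(0)=1$. Then
\[
|\Psi-\Psi_0|\le(\Psi+\Psi_0)\Big|\int\one_\Lambda\big[(A-\tfrac12C^2)\dd t+C\dd W\big]\Big|,
\]
so $\|\Psi(t)-\Psi_0(t)\|_4\le LK^{-1}$. Also $\|\chi(t)\|_4\le LK^{-1}$. Consequently
\begin{equation}\label{dec}
\hat x-x=\Psi_0\chi+s(\hat X_1-X_1)+R,\qquad\sup_t\|R(t)\|_2\le LK^{-\mu}.
\end{equation}
A square integrable functional of $W$ is a constant plus an integral against $W$, so it is orthogonal to $\chi(t)$. Thus
\begin{equation}\label{center}
\E[\xi\,\Psi_0(t)\chi(t)]=0\qquad\text{for all }\xi\in L^4(\F_1).
\end{equation}

Now expand the cost to first order in the states. By (\ref{Delta}), (\ref{etadiff}) and $\|\lambda\|_2\le LK^{-2}$, the following contribute $O(K^{-2})$: the quadratic remainders, the terms containing $\hat\eta-\eta$, the term with $\gamma$, and the running costs over $\Lambda$. With $\xi(t)=(l_x+\Gamma l_y)(t,x(t),y(t),u(t))$, which is a functional of $W$, we are left with
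\[
\hat J(\hat u)-J(u)=\E\int_0^1\one_{\Lambda^c}\xi\,(\hat x-x)\dd t+\E\big[\phi_x(x(1))(\hat x(1)-x(1))\big]+O(K^{-2}).
\]
Off $\Lambda$ we have $\hat X=X$. By (\ref{dec}) and (\ref{center}), the first term therefore equals
\[
-\E\int_0^1\one_\Lambda\xi\Psi_0\chi\dd t+O(K^{-\mu})=O(\|\lambda\|_2)+O(K^{-\mu})=O(K^{-\mu}).
\]
For the same reasons the second term equals $\E[\phi_x(x(1))\,\Theta]+O(K^{-\mu})$, where $\Theta=s(1)(\hat X_1(1)-X_1(1))$. By (\ref{cancel}) with $h=s$, $\|\Theta\|_2\le LK^{-1}$. Replacing $x(1)$ by $x(g(1))$ thus costs at most $L\|\Delta\|_2\|\Theta\|_2\le LK^{-2}$. Finally, (\ref{cancel}) with $h=\phi_x(x\circ g)\,s$ writes $\phi_x(x(g(1)))\,\Theta$ as a difference of two stochastic integrals, each of mean zero. This proves (ii).
\end{proof}

\noindent\textit{Proof of Theorem \ref{t1}.} Let $u\in\Uad$, and let $K$ be large in terms of $L_0$.

\medskip\noindent\textbf{Step 1 (Reducing the excess to order $K^{-2}$).} Apply the construction above to $u$, at level $K$ and with $\epsilon=K^{-2}$. Let $\hat u$ be the control of Lemma \ref{l4}(ii). Off $\Lambda$ we have $\hat u(t)=u(t)=\E[u(t)|\G_t]$. Hence Lemma \ref{l3} gives
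\[
\Big\|N(1)-\int_0^1\kappa\hat u\dd t\Big\|_2\le3\epsilon+L\|\lambda\|_2\le LK^{-2}.
\]
By Lemmas \ref{l2} and \ref{l4}(ii), there is $u_1\in\Uad$ with
\begin{equation}\label{step1}
|J(u_1)-J(u)|\le LK^{-\mu},\qquad d_{16K}(u_1)\le LK^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 2 (Making the excess arbitrarily small).} Apply the construction to $u_1$, at level $32K$ and with any $\epsilon\in(0,K^{-2}]$. By (\ref{step1}),
\[
\mathcal E=\E\int_0^1|\zeta^{u_1}|^2\one_{\{|\zeta^{u_1}|>32K\}}\dd t\le4\,d_{16K}(u_1)^2\le LK^{-4}.
\]
So Lemma \ref{l3}(c) gives $\E\lambda\le LK^{-6}$. By Lemma \ref{l4}(i), every compatible control now has cost within $LK^{-2}$ of $J(u_1)$.

Write $\E[u_1(t)|\G_t]=\pi(t)\max\U+(1-\pi(t))\min\U$, with $\pi$ progressive and $0\le\pi\le1$. Let $\hat u_n$ be the compatible control which, on $\Lambda$, equals $\max\U$ if the fractional part of $nt$ is less than $\pi(t)$, and $\min\U$ otherwise. Almost surely, $\hat u_n$ converges weakly in $L^2(0,1)$ to $t\mapsto\E[u_1(t)|\G_t]$. This is periodic averaging when $\pi$ takes finitely many values, and it follows in general by approximating $\pi$ uniformly from above and below.

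By bounded convergence, $\int_0^1\kappa\hat u_n\dd t\to\bar F$ in $L^2(\Omega)$. For large $n$, Lemma \ref{l2} therefore applies with the bound $256K$ and $e=4\epsilon$. It gives $u_{2,\epsilon}\in\Uad$ with
\[
|J(u_{2,\epsilon})-J(u_1)|\le LK^{-2},\qquad d_{512K}(u_{2,\epsilon})\le4\epsilon.
\]

\medskip\noindent\textbf{Step 3 (The exact constraint).} Keep $K$ fixed and let $\epsilon\to0$. Lemma \ref{l1} yields $u_3\in\Uad$ with
\[
|\zeta^{u_3}|\le512K,\qquad|J(u_3)-J(u)|\le LK^{-\mu}.
\]
By (\ref{change}), $z-\Gamma Cx=\Gamma Du_3+\zeta^{u_3}/\varrho$. So $u_3\in\mathcal U_{L_2K}$ for a constant $L_2$ depending only on $L_0$. Replacing $K$ by $K/L_2$ proves the first assertion. Taking the infimum over $u$ gives the bound on $V_K-V$. The last assertion follows by starting from an $\frac\varepsilon2$-optimal control and taking $K=(2L/\varepsilon)^{1/\mu}$.\hfill$\Box$

\begin{thebibliography}{99}
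\bibitem{BEI} B. Bouchard, R. Elie and C. Imbert, Optimal control under stochastic target constraints, \textit{SIAM J. Control Optim.} \textbf{48} (2010) 3501--3531.
\bibitem{CN} P. Cheridito and K. Nam, BSDEs with terminal conditions that have bounded Malliavin derivative, \textit{J. Funct. Anal.} \textbf{266} (2014) 1257--1285.
\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \textit{Stochastics} \textbf{20} (1987) 169--219.
\bibitem{ES} M. Escud\'e and L. Sinander, Slow persuasion, \textit{Theoretical Economics} \textbf{18} (2023) 129--162; arXiv:1903.09055.
\bibitem{HLW} J. Huang, X. Li and G. Wang, Near-optimal control problems for linear forward-backward stochastic systems, \textit{Automatica} \textbf{46} (2010) 397--404.
\bibitem{IR} P. Imkeller and G. dos Reis, Path regularity and explicit convergence rate for BSDE with truncated quadratic growth, \textit{Stochastic Process. Appl.} \textbf{120} (2010) 348--379; arXiv:0905.0788.
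\bibitem{KM} N. Khelfallah and B. Mezerdi, Near-optimality conditions in stochastic control of linear fully coupled FBSDEs, \textit{Afrika Matematika} \textbf{27} (2016) 327--343.
\bibitem{KZ} M. Kohlmann and X. Y. Zhou, Relationship between backward stochastic differential equations and stochastic controls: a linear-quadratic approach, \textit{SIAM J. Control Optim.} \textbf{38} (2000) 1392--1407.
\bibitem{Ma} A. Mandelbaum, Continuous multi-armed bandits and multiparameter processes, \textit{Ann. Probab.} \textbf{15} (1987) 1527--1556.
\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \textit{Systems Control Lett.} \textbf{14} (1990) 55--61.
\bibitem{Wa} J. B. Walsh, Optional increasing paths, in \textit{Processus al\'eatoires \`a deux indices}, Lecture Notes in Math. \textbf{863}, Springer, 1981, 172--201.
\bibitem{W} Z. Wu, A general maximum principle for optimal control of forward-backward stochastic systems, \textit{Automatica} \textbf{49} (2013) 1473--1480.
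\bibitem{Y} J. Yong, Optimality variational principle for controlled forward-backward stochastic differential equations with mixed initial-terminal conditions, \textit{SIAM J. Control Optim.} \textbf{48} (2010) 4119--4156.
\bibitem{ZHL} L. Zhang, J. Huang and X. Li, Necessary condition for near optimal control of linear forward-backward stochastic differential equations, arXiv:1203.1774.
\bibitem{Z} X. Y. Zhou, Stochastic near-optimal controls: necessary and sufficient conditions for near-optimality, \textit{SIAM J. Control Optim.} \textbf{36} (1998) 929--947.
\end{thebibliography}

\end{document}
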